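# Size Constrained Clustering with Norm $L_p$, $p>2$: the Accuracy Exponent Is $p-1$ under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to approximate size constrained clustering within a factor $1+\varepsilon$, when the cost is the sum of $p$-th powers of $L_p$ distances and the dimension is arbitrary. Algorithms and hypotheses are randomized, $p$ is rational, and polynomial factors are omitted. Our results are:

(*i*) For fixed $p>1$, the problem with two clusters of equal size can be approximated in time $2^{O(\varepsilon^{-\max\{1,p-1\}})}$. This is optimal under the Gap Exponential Time Hypothesis (Gap-ETH).

(*ii*) If an integer $p\ge2$ is part of the instance, the optimal time for that problem is $2^{(\Theta(p/\varepsilon))^{p-1}}$, for every small fixed $\varepsilon$ and under ETH alone.

(*iii*) For fixed $p>2$, the problem with $k$ clusters of arbitrary sizes can be approximated in time $k^{O(k/\varepsilon^{p-1})}$.

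(*iv*) For fixed $p>2$, time $2^{\Omega(k/\varepsilon^{p-1})}$ is necessary under Gap-ETH. This bound also holds without size constraints, and for $k$-means and $k$-median with norm $L_p$.

**Keywords:** clustering, size constraints, approximation schemes, Exponential Time Hypothesis

## 1. Introduction

In distance clustering a finite set $X\subset\mathbb R^d$ has to be split into $k$ clusters, each concentrated around a center. With norm $L_p$, the cost of a partition is

$$W(A_1,\dots,A_k)=\sum_{j=1}^k\ \min_{\mu\in\mathbb R^d}\sum_{x\in A_j}\|x-\mu\|_p^p .$$

Bertoni, Goldwurm, Lin and Saccà [3] studied the version where the cardinalities $|A_j|$ are prescribed. For two clusters on the line they gave an algorithm that is polynomial even when the integer $p$ is part of the instance, in unary. In arbitrary dimension they proved NP-hardness for every $p>1$, already for two clusters of equal size (*Half-Partition*). They asked for efficient approximation algorithms for constrained 2-clustering.

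Much has since been learned about the Euclidean case. A $(1+\varepsilon)$-approximation can be found in time $2^{\tilde O(k/\varepsilon)}$ times a polynomial, both without constraints [10] and with constraints [4]; see also [7, 13]. Cohen-Addad, Karthik, Saulpic and Schwiegelshohn [6] derived a nearly matching lower bound from a new hypothesis. Karthik and Minzer [15] refuted that hypothesis in the required range and recovered the bound from a weak form of ETH. They exclude time $2^{(k/\varepsilon)^{1-\beta}}$, for every $\beta>0$, for Euclidean $k$-means and $k$-median when $k$ is somewhat larger than $1/\varepsilon$. They also report extensions to the remaining values of $k$ and to the norm $L_1$.

In the Euclidean bounds the exponent is essentially linear in $1/\varepsilon$. We show that for $p>2$ the correct power of $1/\varepsilon$ is $p-1$, assuming Gap-ETH. The starting point is a detail of the hardness proof in [3]: with clusters of $n$ points, cutting an edge of the encoded graph changes the cost by an amount of order $n^{-1/(p-1)}$. There only the sign of this amount is used. Its size indicates that accuracy $\varepsilon$ can resolve about $\varepsilon^{1-p}$ binary choices per cluster.

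We prove that this happens in all $k$ clusters at once, which gives the lower bound $2^{\Omega(k/\varepsilon^{p-1})}$. For $p>2$ the cost itself favours clusters of equal size in our instances, so the bound survives when the constraints are dropped. We complement it with an algorithm whose exponent is larger by a factor $O(\log k)$, and hence is optimal for every fixed $k$. For Half-Partition we also treat $1<p\le 2$. We then show that, under ETH, the dependence on $p$ is doubly exponential, in contrast with the polynomial dependence on the line.

The quantity $\varepsilon^{1-p}$ is known as a *sample size*: up to logarithmic factors, Woodruff and Yasuda [19] obtain it for power means and for weak coresets in $L_p$ regression. Their work anticipates our upper bound for Half-Partition with fixed $p$, apart from logarithms in the exponent. Bounds on sample size do not restrict algorithms that read the whole input. To our knowledge, no running time lower bound of the above form was known for these clustering problems. Borrowed techniques are credited where they are used.

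Section 2 fixes the notation and the hypotheses. Sections 3 and 4 give the upper and lower bounds for Half-Partition. Section 5 presents the algorithm for arbitrary sizes, and Section 6 the lower bound for any number of clusters.

## 2. Definitions and preliminaries

Let $p>1$ be rational. We write $\|\cdot\|$ for $\|\cdot\|_p$ and set

$$q=\frac p{p-1},\qquad \theta=\frac1{p-1}=q-1,\qquad \varphi(t)=\operatorname{sgn}(t)|t|^{p-1}.$$

On vectors $\varphi$ acts componentwise, so that $\|\varphi(v)\|_q^q=\|v\|^p$. A *$k$-clustering* of $X$ is a partition $(A_1,\dots,A_k)$ into nonempty sets. For $z\geq1$ let

$$W_z(A)=\min_{\mu\in\mathbb R^d}\sum_{x\in A}\|x-\mu\|^z .$$

The cost of a clustering is the sum of the costs of its clusters. The cases $z=1$ and $z=2$ are $k$-median and $k$-means. Outside Section 6 the cost is $W=W_p$, and the minimizer $C_A$ is called the *centroid* of $A$.

**Definition 1. (Clustering problems)**
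Given a set $X\subset\mathbb Z^d$ of $n$ points and an integer $k$ with $2\le k<n$, the *Clustering* problem asks for a $k$-clustering of least cost. In *Size Constrained Clustering* (SCC) the sizes $|A_j|=m_j$ are also given. *Half-Partition* (HP) is SCC with $k=2$ and $m_1=m_2$. In *Uniform HP* an integer $p\ge2$, written in unary, is part of the instance.

We denote by $N$ the bit size of an instance. An *approximation scheme* receives an instance and $\varepsilon\in(0,1]$. With probability at least $2/3$ it returns a feasible clustering of cost at most $1+\varepsilon$ times the optimum. Some cluster contains two distinct integer points, so the optimum of $W$ is at least $2^{1-p}$. Costs therefore need only be computed with polynomially many digits.

ETH [12] states that, for some $c>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{cn})$. Gap-ETH [9, 16] states the same for distinguishing satisfiable formulas with $O(n)$ clauses from those in which every assignment violates some fixed fraction of the clauses. We use both hypotheses for randomized algorithms.

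**Definition 2. (Gap-Cut)**
Fix an integer $D$ and $\delta\in(0,1]$. An instance consists of an integer $\tau$ and a simple graph $G=(V,E)$ with $\nu$ vertices, all of degree between $1$ and $D$. It is *positive* if the maximum cut satisfies $mc(G)\ge\tau$, and *negative* if $mc(G)\le\tau-\delta\nu$. The task is to distinguish the two cases.

The gap preserving reductions from 3-SAT to bounded degree Max-Cut [17] have linear size. Together with sparsification [12] and the PCP theorem with quasi-linear size [8], they give the following standard statement.

**Fact 1.** There are constants $D,\delta,\alpha$ such that:

1. under Gap-ETH, for some $c>0$, Gap-Cut cannot be solved in time $O(2^{c\nu})$;
2. under ETH, Gap-Cut cannot be solved in time $O(2^{\nu/\log^\alpha\nu})$.

We keep these constants fixed. We also need two inequalities for $p\ge2$. Let $\gamma=2^{2-p}$. The integral of $\varphi'$ over an interval of given length is smallest when the interval is centered at $0$, so

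$$|\varphi(u+h)-\varphi(u)|\ge\gamma|h|^{p-1}\qquad(u,h\in\mathbb R).\tag{1}$$

Integrating in $h$ and summing over the coordinates gives

$$\|u+h\|^p\ge\|u\|^p+p\langle\varphi(u),h\rangle+\gamma\|h\|^p\qquad(u,h\in\mathbb R^d).\tag{2}$$

## 3. Sampling results

We first extend to every $p>1$ the sampling lemma of Inaba, Katoh and Imai [13]. The proof is a leave-one-out argument, of the kind used in learning theory [5].

**Lemma 2.** Let $\hat C$ be the centroid of $s$ independent uniform samples from a finite set $A\subset\mathbb R^d$, counted with multiplicity. Then

$$\mathbb E\sum_{x\in A}\|x-\hat C\|^p\le(1+\eta_s)^p\,W(A),$$

where $\eta_s=2s^{-\theta}$ if $p\ge2$, and $\eta_s=O(1/s)$ if $1<p<2$ is fixed and $s$ is large enough.

**Proof:**
Centroids and costs decompose by coordinates, so we may assume $d=1$. Draw $s+1$ samples $x_0,\dots,x_s$. Let $c$ be their centroid and $c_i$ the centroid obtained by omitting $x_i$. Put $u_i=x_i-c$, $h_i=|c-c_i|$ and $M^p=\frac1{s+1}\sum_i|u_i|^p$. The optimality conditions for $c$ and $c_i$ give

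$$\sum_{j\ne i}\big[\varphi(u_j+c-c_i)-\varphi(u_j)\big]=\varphi(u_i),\tag{3}$$

and all terms on the left have the same sign.

If $p\ge2$, then (1) yields $s\gamma h_i^{p-1}\le|u_i|^{p-1}$. Hence $h_i\le2s^{-\theta}|u_i|$.

If $p<2$, we may assume $M>0$. Let $h=\min\{h_i,M\}$. For $s\ge2$, at least $s/4$ indices $j\neq i$ satisfy $|u_j|\le2M$. Each contributes at least $(p-1)h(3M)^{p-2}$ to the absolute value of (3). Thus

$$h\le O(1/s)\,|u_i|^{p-1}M^{2-p}\le O(1/s)\,(|u_i|+M).$$

Since $|u_i|\le(s+1)^{1/p}M$, for large $s$ this gives $h<M$, so that $h=h_i$.

In both cases Minkowski's inequality gives

$$\frac1{s+1}\sum_i|x_i-c_i|^p\le(1+\eta_s)^pM^p .$$

As $x_i$ is independent of $c_i$, the left side has expectation $\frac1{|A|}\mathbb E\sum_{x\in A}|x-\hat C|^p$. Replacing $c$ by $C_A$ can only increase $M$, so $\mathbb E M^p\le W(A)/|A|$. □

**Corollary 3.** For fixed $p>1$, HP has an approximation scheme running in time $2^{O(\varepsilon^{-\max\{1,p-1\}})}N^{O(1)}$. Uniform HP has one running in time $2^{O((8p/\varepsilon)^{p-1})}N^{O(1)}$, with absolute constants.

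**Proof:**
Choose $s$ with $(1+\eta_s)^p\le1+\varepsilon/3$. For $p\ge2$ we can take $s=\lceil(8p/\varepsilon)^{p-1}\rceil$, and for $p<2$ we can take $s=O(1/\varepsilon)$.

A trial draws two sequences of $s$ uniform points of $X$ and computes their centroids $\mu,\mu'$ by binary search. It then finds the best assignment of equal halves to $\mu$ and $\mu'$, by sorting the values $\|x-\mu\|^p-\|x-\mu'\|^p$.

Let $(A,B)$ be optimal. With probability $4^{-s}$ the first sequence lies in $A$ and the second in $B$. Conditioned on this, Lemma 2 and Markov's inequality, applied to the excess cost, give cost at most $(1+2\varepsilon/3)W(A,B)$ with probability at least $1/2$. We return the best of $O(4^s)$ trials. The remaining $\varepsilon/3$ absorbs the rounding errors. □

## 4. Lower bounds for the Half-Partition problem

Given an instance of Gap-Cut, let $G_2$ consist of two disjoint copies of $G$, and let $E_2$ be its edge set. Then $|E_2|\le D\nu$. The largest value of $cut(A)$ over the bisections $(A,B)$ of $G_2$ is $2mc(G)$: take a maximum cut in one copy and its complement in the other. Hence any bisection with

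$$cut(A)\ge2mc(G)-\delta\nu\tag{4}$$

decides the instance.

The first reduction follows [3, Theorem 8], with signs added to the incidence vectors so as to encode Max-Cut (compare [2]). Let $\kappa=\delta/(2D)$.

**Proposition 4.** The vertices of $G_2$ can be mapped in polynomial time to distinct integer points with the following property. For every $p\ge2$ and $\varepsilon\le\kappa\min\{1,(p-1)\nu^{-\theta}\}$, each $(1+\varepsilon)$-approximate solution of HP satisfies (4).

**Proof:**
Use one coordinate per edge, equal to $1$ at one endpoint, $-1$ at the other, and $0$ elsewhere. The coordinate of an uncut edge costs $2$, because both centroids vanish there. The coordinate of a cut edge costs $2\rho$, where

$$\rho=\min_\mu\{|1-\mu|^p+(\nu-1)|\mu|^p\}=\big(1+(\nu-1)^{-\theta}\big)^{-(p-1)}.$$

Therefore

$$W(A,B)=2|E_2|-2(1-\rho)\,cut(A)\le2D\nu .$$

With $u=(p-1)\nu^{-\theta}$, Bernoulli's inequality gives $1/\rho\ge1+u$, and so $1-\rho\ge\frac12\min\{1,u\}$. A $(1+\varepsilon)$-approximate solution thus satisfies $2mc(G)-cut(A)\le\varepsilon D\nu/(1-\rho)\le\delta\nu$. □

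For $p<2$ the relative gap of this construction is smaller than $1/\nu$, and dense vectors do better.

**Proposition 5.** Fix $1<p<2$. For large $\nu$, the vertices of $G_2$ can be mapped in polynomial time to distinct integer points so that, for $\varepsilon\le\kappa/(2\nu)$, each $(1+\varepsilon)$-approximate solution of HP satisfies (4).

**Proof:**
Split $E_2$ greedily into $R\le2D$ matchings. For each matching, attach a sign to every edge of it and to every unmatched vertex. We draw these signs from a 4-wise independent uniform distribution, on a sample space $\Omega$ of polynomial size [1]. An unmatched vertex receives its own sign, and the endpoints of an edge receive its sign and the opposite one. This defines one coordinate for each matching and each element of $\Omega$. Two vertices have opposite or independent values, so the points are distinct.

If a cluster $A$ of size $\nu$ has mean $t$ in some coordinate, its cost in that coordinate is $\nu g(t)$, where

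$$g(t)=\min_\mu\Big\{\tfrac{1+t}2|1-\mu|^p+\tfrac{1-t}2|1+\mu|^p\Big\}.$$

The function $g$ is even and bounded. By the implicit function theorem it is analytic near $0$, with minimizer $\theta t+O(t^3)$. Hence $g(t)=1-\frac q2t^2+O(t^4)$ on $[-1,1]$.

If a matching has $e$ edges inside $A$, then $\nu t$ is a sum of $\nu-2e$ signs that are 4-wise independent. So $\mathbb Et^2=(\nu-2e)/\nu^2$ and $\mathbb Et^4\le3/\nu^2$. Summing over clusters and matchings, we obtain

$$\frac{W(A,B)}{|\Omega|}=R(2\nu-q)+\frac q\nu\big(|E_2|-cut(A)\big)+O(1/\nu).$$

The left side is at most $2R\nu$, and $q>2$. Therefore a $(1+\varepsilon)$-approximate solution satisfies $2mc(G)-cut(A)\le\varepsilon R\nu^2+O(1)\le\delta\nu/2+O(1)$. □

**Theorem 6.** Fix $p>1$ and assume Gap-ETH. For some $c>0$, no approximation scheme for HP runs in time $2^{c\,\varepsilon^{-\max\{1,p-1\}}}N^{O(1)}$.

**Proof:**
In Propositions 4 and 5 we can choose $\varepsilon$ with $\varepsilon^{-\max\{1,p-1\}}=O(\nu)$, and $N$ is polynomial in $\nu$. The claim follows from Fact 1. □

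When $p$ is allowed to grow, ETH is enough to match Corollary 3.

**Theorem 7.** Assume ETH and fix $\varepsilon\in(0,\kappa]$. No algorithm approximates Uniform HP within $1+\varepsilon$ in time $2^{(\kappa p/(4\varepsilon))^{p-1}}N^{O(1)}$.

**Proof:**
Let $p\ge2$ be the least integer with $(\kappa(p-1)/\varepsilon)^{p-1}\ge\nu$. Then Proposition 4 applies, and $p=\Theta(\log\nu/\log\log\nu)$. For large $\nu$ we have $p/4\le(p-2)/2$, so the minimality of $p$ gives

$$\Big(\frac{\kappa p}{4\varepsilon}\Big)^{p-1}\le\frac{\kappa p}{4\varepsilon}\,2^{2-p}\,\nu=o\Big(\frac{\nu}{\log^\alpha\nu}\Big).$$

An algorithm as in the statement would contradict Fact 1. □

## 5. An approximation scheme for arbitrary size constraints

From now on $p>2$ is fixed, so $0<\theta<1$. Constants may depend on $p$.

Uniform sampling can miss a small cluster. As in [4], we sample according to the distance from a rough solution and produce a list of candidate centers. To avoid a factor $\log(1/\varepsilon)$ in the exponent, we compute each center by a follow-the-leader iteration [11], using gradient estimates with a control variate in the style of [14].

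Let $S\subset X$ be a set of *anchors*. Let $f(x)$ be an anchor nearest to $x$, and put $r(x)=\|x-f(x)\|^p$. A *hint* is a pair $(a,x)$, where $a\in S$ and $x$ is either a symbol $\bot$ or a point of $X$ with $r(x)>0$. Given $\Lambda>0$, define

$$g(c;a,x)=p\,\varphi(c-a)+p\,\frac{\Lambda}{r(x)}\big[\varphi(c-x)-\varphi(c-f(x))\big],$$

where the second term is omitted if $x=\bot$.

From hints $(a_0,x_0),\dots,(a_s,x_s)$ we compute a center as follows. Start with $c_1=a_0$ and $L_0(c)=\gamma t_0\|c-c_1\|^p$, where $t_0$ is a constant. For $t=1,\dots,s$ set $g_t=g(c_t;a_t,x_t)$ and

$$L_t(c)=L_{t-1}(c)+\langle g_t,c-c_t\rangle+\gamma\|c-c_t\|^p,\qquad c_{t+1}=\operatorname*{argmin}_c L_t(c).$$

The output is $\bar c=(c_1+\dots+c_s)/s$.

Let $A\subseteq X$ be a cluster with $\sum_{x\in A}r(x)\le\Lambda|A|$. The *ideal distribution* for $A$ draws a hint as follows. The first component is $f(y)$, with $y$ uniform in $A$. Independently, the second is $x\in A$ with probability $r(x)/(\Lambda|A|)$, and $\bot$ with the remaining probability.

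**Lemma 8.** If $t_0$ is a large enough constant and the hints are independent with the ideal distribution for $A$, then

$$\mathbb E\sum_{x\in A}\|x-\bar c\|^p\le W(A)+O(s^{-\theta})\big(W(A)+\Lambda|A|\big).$$

**Proof:**
Let $F(c)=\frac1{|A|}\sum_{x\in A}\|c-x\|^p$ and $F^*=F(C_A)$. For fixed $c$ the terms containing anchors cancel in expectation, so $\mathbb E\,g(c;a,x)=\nabla F(c)$. We claim that

$$\mathbb E\,\|g(c;a,x)\|_q^q=O(F(c)+\Lambda).\tag{5}$$

For the first term of $g$, the triangle inequality gives

$$\mathbb E\|c-a\|^p\le2^{p-1}(F(c)+\Lambda).\tag{6}$$

For the second term, we use $|\varphi(u)-\varphi(v)|\le(p-1)|u-v|(|u|+|v|)^{p-2}$ and Hölder's inequality with exponents $1/\theta$ and $1/(1-\theta)$. Writing $w(x)=\|c-x\|^p+r(x)$, we get

$$\|\varphi(c-x)-\varphi(c-f(x))\|_q^q=O\big(r(x)^\theta w(x)^{1-\theta}\big).$$

Up to a constant factor, the $q$-th moment of the second term is then at most

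$$\sum_{x\in A,\ r(x)>0}\frac{r(x)}{\Lambda|A|}\Big(\frac\Lambda{r(x)}\Big)^{1+\theta}r(x)^\theta w(x)^{1-\theta}\le\frac1{|A|}\sum_{x\in A}\Lambda^\theta w(x)^{1-\theta}\le F(c)+2\Lambda .$$

This proves (5).

We now estimate $L_s(C_A)$ from both sides. The gradient of $L_{t-1}$ vanishes at $c_t$, so (2) gives

$$L_{t-1}(c)\ge\min L_{t-1}+\gamma^2(t_0+t-1)\|c-c_t\|^p .$$

For $u,v\ge0$ and $\lambda>0$ we have $uv-\lambda v^p\le\lambda^{-\theta}u^q$. Since $\gamma\le1$, it follows that

$$\min L_t\ge\min L_{t-1}-\big(\gamma^2(t_0+t)\big)^{-\theta}\|g_t\|_q^q.\tag{7}$$

On the other hand, let $e_t=\mathbb EF(c_t)-F^*\geq 0$. The point $c_t$ depends only on the earlier hints, so by (2)

$$\mathbb E\big[\langle g_t,C_A-c_t\rangle+\gamma\|C_A-c_t\|^p\big]\le-e_t.$$

By (6), $\mathbb EL_0(C_A)=O(t_0(F^*+\Lambda))$. We combine these bounds with (5), (7), $\min L_0=0$ and $\min L_s\le L_s(C_A)$. For a constant $C$ independent of $t_0$, the result is

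$$\sum_{t=1}^se_t\le Ct_0(F^*+\Lambda)+C\sum_{t=1}^s(t_0+t)^{-\theta}(e_t+F^*+\Lambda).$$

Choose $t_0$ with $Ct_0^{-\theta}\le1/2$ and move the terms in $e_t$ to the left. As $\theta<1$, we obtain $\sum_te_t=O(s^{1-\theta})(F^*+\Lambda)$. The convexity of $F$ completes the proof. □

**Theorem 9.** For fixed $p>2$, SCC and Clustering have approximation schemes running in time $k^{O(k/\varepsilon^{p-1})}N^{O(1)}$.

**Proof:**
If $n\le2k$ we try all clusterings. Otherwise, fix any $k$-clustering $\pi=(A_1,\dots,A_k)$ and suppose that we know numbers $m_j$ with $m_j\le|A_j|\le2m_j$. In SCC they are given. In Clustering we try all powers of two, which makes $(1+\log_2n)^k\le k^{O(k)}n$ choices. A trial has three steps.

1. Draw $2k$ anchors from $X$. The first is uniform, and each later one is drawn with probability proportional to the current value of $r(x)$. Let $\Phi=\sum_{x\in X}r(x)>0$ be the final total.
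2. For each $j$, draw $\lambda_j$ uniformly from $\{1,\dots,k+1\}$ and set $\Lambda_j=\lambda_j\Phi/(km_j)$.
3. For each $j$, compute a center $\mu_j$ from $\Lambda_j$ and $s+1$ independent hints. In a hint the anchor is uniform. Independently, the second component is $\bot$ with probability $1/2$ and $x$ with probability $r(x)/(2\Phi)$.

By [18, Corollary 1], which holds in every metric space, $\mathbb E\Phi$ is at most $3\cdot4^p$ times the optimal unconstrained cost with $k$ centers. Hence $\Phi\le6\cdot4^pW(\pi)$ with probability at least $1/2$.

Let $\Phi_j=\sum_{x\in A_j}r(x)$. With probability $(k+1)^{-k}$ we have $\lambda_j=\lfloor k\Phi_j/\Phi\rfloor+1$ for all $j$. In that case

$$\Lambda_j|A_j|\ge\max\{\Phi_j,\Phi/k\},\qquad\sum_j\Lambda_j|A_j|\le4\Phi.\tag{8}$$

Condition on these two events, and suppose first that the hints for each $\mu_j$ have the ideal distribution for $A_j$. For a suitable $s=O(\varepsilon^{1-p})$, Lemma 8 and Markov's inequality show that

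$$\sum_j\sum_{x\in A_j}\|x-\mu_j\|^p\le(1+\varepsilon/2)\,W(\pi)\tag{9}$$

holds with probability at least $1/2$. By (8), the true probability of each hint is at least $1/(4k^2)$ times its ideal probability. So a trial achieves (9) with probability at least

$$\tfrac14(k+1)^{-k}(4k^2)^{-k(s+1)}=k^{-O(ks)}.$$

We run $k^{O(ks)}$ trials, find the best assignment of the points to each tuple of centers, and keep the cheapest. In SCC the assignment is a transportation problem. In Clustering each point goes to its nearest center, and empty clusters are filled by splitting others. Taking $\pi$ optimal proves the approximation guarantee.

It remains to consider precision. Errors by a factor 2 in the sampling probabilities cost only a factor $2^{O(ks)}$. Each coordinate of $c_{t+1}$ is the zero of an increasing function and is found by binary search. By (1), an error $\xi$ in that function moves its zero by $O(\xi^\theta)$. Magnitudes grow by at most a factor $2^{N^{O(1)}}$ per step. Thus $(p-1)^s(sN)^{O(1)}$ digits suffice, which is within the time bound. □

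Say that a tuple $(\mu_1,\dots,\mu_k)$ *serves* $\pi$ if (9) holds. For given sizes, the algorithm lists $k^{O(k/\varepsilon^{p-1})}$ tuples, and each clustering with those sizes is served with probability at least $2/3$. Unconditionally, no list with this property can be essentially shorter. For $p=2$, a list lower bound $2^{\tilde\Omega(k/\sqrt\varepsilon)}$ was obtained by a related counting argument in [4].

**Proposition 10.** For every $k\ge2$ and every small enough $\varepsilon$ there is a set $X$ such that any list serving half of its $k$-clusterings with equal sizes has $k^{\Omega(k/\varepsilon^{p-1})}$ tuples.

**Proof:**
Let $X$ be the standard basis of $\mathbb R^n$, with $n=km$ and $m=\lfloor c\,\varepsilon^{1-p}\rfloor$ for a small constant $c$. The centroid of a cluster of size $m$ is its indicator vector multiplied by $\beta=1/(1+(m-1)^\theta)\ge m^{-\theta}/2$. Moreover, $W(\pi)\le n$.

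If a tuple serves $\pi$, then (2) gives $\gamma m\sum_j\|\mu_j-C_{A_j}\|^p\le\varepsilon n$. Suppose it also serves $\pi'$, and $h$ points have different labels in $\pi$ and $\pi'$. Then

$$2h\beta^p=\sum_j\|C_{A_j}-C_{A'_j}\|^p\le2^p\varepsilon k/\gamma .$$

Hence $h=O(\varepsilon m^\theta n)$, which is at most $n/100$ if $c$ is small. One tuple therefore serves at most $\binom n{\lfloor n/100\rfloor}k^{n/100}\le k^{n/10}$ clusterings. Their total number is at least $(k!)^m\ge k^{n/2}$. □

## 6. Lower bound for any number of clusters

In this section we fix $p>2$ and a rational $z\ge1$, and the cost is $W_z$.

Let $H$ be a loopless multigraph of maximum degree at most $\Delta$, whose edges are marked positive or negative. Given an integer $K>\Delta$, we turn its vertices into points. Each edge has a coordinate, in which its endpoints have values $1,1$ if the edge is positive and $1,-1$ if it is negative. Each vertex $v$ also has $K-\deg v$ private coordinates equal to $1$. All other entries are $0$.

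The points are distinct, and each has exactly $K$ nonzero entries. Private coordinates are used in [15] to pass from $k$-means to $k$-median. Here they will balance the cluster sizes.

We identify vertices with points. If $A$ contains $e^+$ positive and $e^-$ negative edges, its *value* is

$$val(A)=(2^q-2)e^+-2e^-.$$

The value of a partition is the sum of the values of its parts. Since $1<q<2$, we have $0<2^q-2<2$ and $|val(A)|\le\Delta|A|$. Inspecting the coordinates one at a time shows that

$$\Big\|\sum_{x\in A}x\Big\|_q^q=K|A|+val(A).\tag{10}$$

Let $\sigma=\min\{1,2\theta\}$, and note that $\sigma>\theta$.

**Lemma 11.** Every cluster $A$ of size $a$ satisfies

$$K^{-z/p}\,W_z(A)=a-\frac z{qK}\,a^{-\theta}\big(Ka+val(A)\big)+O(a^{1-\sigma}),$$

where the constant depends only on $p$, $z$ and $K$.

**Proof:**
Since $0\le W_z(A)\le aK^{z/p}$, we may assume that $a$ is large. Let $\bar x$ be the mean of $A$; its entries are at most $2/a$ in absolute value. By (10),

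$$Q:=\|\bar x\|_q^q=a^{-1-\theta}(Ka+val(A))=O(a^{-\theta}).$$

For the upper bound take $\mu=\varphi^{-1}(\bar x)$. Its entries are $O(a^{-\theta})$, and $\|\mu\|^p=\langle\bar x,\mu\rangle=Q$. Expanding in the $K$ nonzero coordinates of $x\in A$, we find

$$\|x-\mu\|^p=K-p\langle x,\mu\rangle+Q+O(a^{-2\theta}).$$

We raise this to the power $z/p$ and average over $A$. The average of $\|x-\mu\|^z$ is then $K^{z/p}\big(1-\frac{zQ}{qK}+O(a^{-2\theta})\big)$, as required.

For the lower bound put $y_x=x-\bar x$. Then

$$\sum_{x\in A}y_x=0,\qquad\langle y_x,x\rangle=K+O(1/a),\qquad\|y_x\|_q^q=K+Q+O(1/a).$$

For any $\mu$, Hölder's inequality gives

$$aK-O(1)\le\sum_{x\in A}\langle y_x,x-\mu\rangle\le\big(K+Q+O(1/a)\big)^{1/q}\sum_{x\in A}\|x-\mu\|.$$

So the average of $\|x-\mu\|$ is at least $K^{1/p}\big(1-\frac Q{qK}-O(a^{-\sigma})\big)$. Since $z\ge1$, the average of $\|x-\mu\|^z$ is at least the $z$-th power of this quantity. □

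The saving in Lemma 11 contains the term $Ka^{1-\theta}$, which is strictly concave because $p>2$. For large $K$, unequal sizes therefore bring almost no advantage.

**Lemma 12.** For all $\Delta$ and $\eta>0$ there is an integer $K>\Delta$ with the following property. If $H$ has $n=km$ vertices, every partition $\pi$ into at most $k$ parts satisfies

$$\sum_{A\in\pi}|A|^{-\theta}\big(K|A|+val(A)\big)\le m^{-\theta}\big(Kn+val(\pi)+\eta n\big).$$

**Proof:**
Let $h(t)=\theta+(1-\theta)t-t^{1-\theta}$ for $t\ge0$. This function is nonnegative, and $h(t)/(1+t)$ is bounded away from $0$ outside any neighbourhood of $1$. The ratio $|t^{1-\theta}-t|/(1+t)$ is bounded and tends to $0$ as $t\to1$. Hence, for large $K$,

$$\Delta|t^{1-\theta}-t|\le Kh(t)+\eta(1+t)/2\qquad\text{for all }t\ge0.$$

For $|r|\le\Delta$ this implies

$$t^{1-\theta}(K+r)\le K\big(\theta+(1-\theta)t\big)+rt+\eta(1+t)/2 .$$

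Apply it to each part with $t=|A|/m$ and $r=val(A)/|A|$, and to each missing part with $t=r=0$. The $k$ values of $t$ add up to $k$. Summing and multiplying by $m^{1-\theta}$ gives the claim. □

We now encode Gap-Cut in the value of a partition. Set $\Delta=4D^2$ and $k_0=2(D+1)\Delta$.

**Proposition 13.** Suppose that either $k=2$ and $m\ge\nu$, or $k\ge k_0$, $m\ge2(D+1)$ and $km\ge4(D+1)\nu$. From an instance of Gap-Cut we can construct, in time polynomial in $km$, a signed multigraph $H$ with $km$ vertices and degree at most $\Delta$, and a threshold $T$, such that:

1. if the instance is positive, some partition into $k$ parts of size $m$ has value at least $T$;
2. if it is negative, every partition into at most $k$ parts has value at most $T-(2^q-2)\delta\nu$.

**Proof:**
For $k=2$, take $G_2$ with all edges negative and add isolated vertices. A partition $(A,B)$ has value $2\,cut(A)-4|E|$, so $T=4(\tau-|E|)$ works.

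Now let $k\ge k_0$. The vertices of $H$ are those of $G$, two nodes $e^0,e^1$ for each $e\in E$, and isolated vertices up to a total of $km$. At most $(D+1)\nu\le km/4$ of them are not isolated. The edges are:

- one positive edge between $u$ and $e^i$, for each $u\in e$ and $i\in\{0,1\}$;
- $2D$ parallel negative edges between $u$ and $v$, for each $\{u,v\}\in E$;
- $2D$ parallel negative edges between $e^0$ and $f^1$, whenever $e\cap f\ne\emptyset$, including $e=f$.

All degrees are at most $\Delta$, and each vertex has at most $2D$ positive edges. Put $T=(2^q-2)(|E|+\tau)$. Given a colouring $\chi:V\to\{0,1\}$, call $e^i$ *covered* if an endpoint of $e$ has colour $i$. The number of covered nodes is $|E|+cut(\chi)$.

Suppose that $cut(\chi)\ge\tau$. Attach each covered node $e^i$ to one endpoint of colour $i$. This divides the non-isolated vertices into stars, possibly singletons, of size at most $D+1$. No star contains a negative edge.

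We place the stars into $k$ parts one at a time. Fewer than $k/2$ parts can contain more than $m/2$ vertices. At most $(D+1)\Delta\le k/2$ parts contain a neighbour of the current star. So some part is of neither kind, and the star fits into it. Finally we fill the parts with isolated vertices. No negative edge lies inside a part, while at least $|E|+\tau$ positive edges do. This proves the first claim.

Conversely, take any partition, with any number of parts. If a negative edge lies inside a part, move one of its endpoints to a new singleton part. This gains at least $4D$ and loses at most $2D(2^q-2)<4D$. We may therefore assume that no part contains a negative edge.

Each $e^i$ then shares its part with at most one endpoint of $e$. For each $u\in V$, the nodes $e^i$ with $u\in e$ that lie in the part of $u$ all have the same superscript. Call it $\chi(u)$, choosing arbitrarily if there is no such node. The positive edges inside parts now correspond to distinct covered nodes. So the value is at most $(2^q-2)(|E|+mc(G))$, which proves the second claim. □

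We can now prove the main lower bound.

**Theorem 14.** Fix $p>2$ and $z\ge1$. There are constants $c_1,c_2>0$ with the following property. Given an instance of Gap-Cut and any integer $k$ with $2\le k\le c_1\nu$, we can construct in polynomial time a set $X$ of $km=O(\nu)$ integer points. If $\varepsilon\le c_2(k/\nu)^{1/(p-1)}$, the instance can be decided in polynomial time from any $k$-clustering of $X$ whose cost $W_z$ is at most $1+\varepsilon$ times the optimum with equal sizes.

**Proof:**
Let $m=\lceil k_0\nu/k\rceil$, so that $k_0\nu\le km\le2k_0\nu$. Since $m\ge k_0/c_1$, a small $c_1$ makes $m$ larger than any prescribed constant.

Suppose first that $k=2$ or $k\ge k_0$. Take $H$ and $T$ from Proposition 13, and let $n=km$. With $\eta=(2^q-2)\delta/(4k_0)$, the gap in that proposition is at least $2\eta n$. Take $K$ from Lemma 12, and let $X$ be the corresponding set of points. Put

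$$\zeta=\frac z{qK},\qquad U=n-\zeta m^{-\theta}(Kn+T).$$

By concavity, the error terms of Lemma 11 add up to $O(nm^{-\sigma})$ over any partition into at most $k$ parts. If the instance is positive, some clustering $\pi$ with equal sizes has

$$K^{-z/p}W_z(\pi)\le U+O(nm^{-\sigma}).$$

If it is negative, Lemma 12 shows that every partition $\pi$ into at most $k$ parts has

$$K^{-z/p}W_z(\pi)\ge U+\zeta\eta\,nm^{-\theta}-O(nm^{-\sigma}).$$

As $\sigma>\theta$, for small $c_1$ the error terms are an arbitrarily small fraction of $\zeta\eta\,nm^{-\theta}$. Every clustering has $K^{-z/p}W_z(\pi)\le n$. So for $\varepsilon\le\zeta\eta\,m^{-\theta}/4$, the cost of the given clustering distinguishes the two cases, and Lemma 11 estimates this cost accurately enough. Since $m\le2k_0\nu/k$, a suitable $c_2$ exists.

Now let $2<k<k_0$. Then $\nu\le m\le k_0\nu$, so the construction and the estimates for two clusters of size $m$ apply. Multiply its $2m$ points by $m^3$; the gap between the two cases becomes $\Omega(m^{3z+1-\theta})$. On a new coordinate axis add $k-2$ groups of $m$ points, the $j$-th at the positions $jm^5+1,\dots,jm^5+m$.

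As separate clusters, these groups cost $O(m^{z+1})$ in total, which is negligible against the gap. The optimum with equal sizes is $O(m^{3z+1})$. A cluster that meets two groups, or a group and the old points, costs $\Omega(m^{5z})$. For large $m$, a near-optimal clustering has no such cluster. It therefore uses at most two clusters on the old points, and the previous argument applies. □

**Corollary 15.** Fix $p>2$ and $z\ge1$, and assume Gap-ETH. For some $c>0$, neither Clustering nor SCC with equal sizes, with cost $W_z$, has an approximation scheme running in time

$$2^{c\,k/\varepsilon^{p-1}}N^{O(1)}.$$

This remains true if $k$ is fixed to any value at least $2$, or if $\varepsilon$ is fixed to any small enough value.

**Proof:**
The unconstrained optimum is at most the constrained one, so Theorem 14 covers both problems. For any $k\le c_1\nu$ we can choose $\varepsilon$ with $k/\varepsilon^{p-1}=O(\nu)$, where the constant does not depend on $k$. For small fixed $\varepsilon$ we take $k=\lceil(\varepsilon/c_2)^{p-1}\nu\rceil$, with the same effect. Fact 1 gives the result. □

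## 7. Conclusions

For fixed $p>2$ and fixed $k$, and under Gap-ETH, the optimal time for approximating size constrained clustering is $2^{\Theta(\varepsilon^{1-p})}$, up to polynomial factors. For these norms this answers the question of [3] on constrained 2-clustering in arbitrary dimension. For equal sizes the accuracy exponent is $\max\{1,p-1\}$ throughout $p>1$. Under ETH, the polynomial dependence on $p$ that holds on the line becomes doubly exponential in arbitrary dimension, even for approximate solutions.

When $k$ grows, our time bounds differ by a factor $\log k$ in the exponent. Proposition 10 shows that this factor is necessary for lists that serve arbitrary clusterings, but we have not proved it necessary for all algorithms. Also, the lower bound holds for every power $z\ge1$, while our algorithm treats only $z=p$. We leave open whether the same running time can be reached for the other powers.
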